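# Computing Structured State Space Kernels with Scalar Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a state space model (SSM) as a convolution requires a fast way to compute its kernel. The main theorem behind the S4 model of Gu, Goel and Ré provides one. When the $N\times N$ state matrix is diagonal plus rank one, the kernel of length $L$ reduces to four Cauchy multiplies and costs $\widetilde O(N+L)$ operations and $O(N+L)$ space. However, the proof passes through a truncated matrix generating function, a resolvent identity, the Woodbury identity, and fast Cauchy algorithms quoted from the literature. We give a proof of about one page whose only outside ingredient is the FFT. We treat the rank-one term as a scalar feedback signal and truncate *before* solving for it, so that no matrix power has to be computed. The proof (i) keeps the four Cauchy multiplies and both complexity bounds, (ii) starts from the output vector $C$ itself, with no reparameterization, and (iii) covers every input for which the kernel is defined.

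## 1 Introduction

A basic task in working with state space models is to turn the $O(N)$ parameters of a structured system into the first $L$ terms of its impulse response. Running the recurrence takes $O(NL)$ operations. Gu, Goel and Ré [1, Theorem 3] showed that for **diagonal plus low-rank (DPLR)** state matrices of rank one, the task reduces to four products with a Cauchy matrix, and hence takes near-linear time and linear space.

Their argument evaluates the truncated generating function of the whole system at roots of unity, and corrects for the low-rank term at each root. Unfortunately, truncating the whole system introduces the $L$-th power of the discretized state matrix. The discretization must then be undone inside a resolvent before the DPLR structure can be used. Well-known simplifications of S4 avoid this work by changing the model, either to a diagonal matrix [4, 5] or to a transfer function given by its coefficients [6].

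In this work we keep the model and change the order of the steps. A DPLR system is a diagonal system with **one scalar feedback loop**. We truncate the diagonal system, where there are only scalar geometric series, and then close the loop with one division of power series.

**Towards an elementary proof.** The argument has three steps.

- *Eliminate one unknown.* This expresses the DPLR kernel through four diagonal kernels.
- *Sum a geometric progression.* This turns each diagonal kernel into one Cauchy multiply.
- *Add fractions in pairs.* This gives the time and space bounds.

Each step is classical, and Appendix A gives the sources. Our contribution is the arrangement that makes these steps sufficient.

## 2 Background: Kernels and Power Series

Section 2.1 defines the kernel, and Section 2.2 fixes the cost model.

### 2.1 The Convolution Kernel of a DPLR System

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ be a complex diagonal matrix. Let $P,Q,B\in\mathbb C^{N\times1}$ and $C\in\mathbb C^{1\times N}$ have entries $p_n,q_n,b_n,c_n$. The state matrix is $A=\Lambda-PQ^*$, where $*$ denotes conjugate transposition.

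For a step size $\Delta>0$, put $a=2/\Delta$. The bilinear discretization used in [1] is

$$
\overline A=(aI-A)^{-1}(aI+A),\qquad \overline B=2(aI-A)^{-1}B. \tag{1}
$$

It is defined exactly when $aI-A$ is invertible, which is our only assumption. The **SSM convolution kernel** $\overline K$ is the list of the first $L$ coefficients of the formal power series

$$
K(z)=\sum_{t\ge0}C\,\overline A^{\,t}\,\overline B\,z^t .
$$

A **Cauchy multiply** is the product of a vector by a matrix with entries $1/(\omega_\ell-\mu_n)$, where no $\omega_\ell$ equals any $\mu_n$.

### 2.2 Computing with Power Series

We count exact arithmetic operations on complex numbers, with roots of unity available. Space is the number of scalars stored, and logarithms in cost bounds are taken to be at least 1.

We quote one result, the FFT [9, 10]: *a discrete Fourier transform (DFT) of length $m$ and its inverse, and hence a product of polynomials of degree at most $m$, take $O(m\log m)$ operations and $O(m)$ space.*

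Division modulo $z^m$ by a series $f$ with $f(0)\ne0$ has the same cost, by Newton's iteration [11]. Start from $h=1/f(0)$ and repeat $h\leftarrow h(2-fh)$. Each step squares $1-fh$ and so doubles the number of correct coefficients. Keeping only those coefficients makes the costs sum geometrically.

## 3 Method: Scalar Feedback

Section 3.1 reduces the DPLR kernel to diagonal kernels, Section 3.2 treats the diagonal case, and Section 3.3 states the theorem. The proofs not given here are in Appendix B.

### 3.1 Motivation: The Rank-One Term as a Second Input

The term $PQ^*$ reads one number from the state and feeds it back along $P$. If we regard that number as a second input, what remains is a diagonal system with two inputs and two outputs. Its four responses are

$$
\begin{bmatrix}k_{00}&k_{01}\\ k_{10}&k_{11}\end{bmatrix}
=\begin{bmatrix}C\\ Q^*\end{bmatrix}D^{-1}\begin{bmatrix}2B&P\end{bmatrix},
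\qquad D=a(1-z)I-(1+z)\Lambda. \tag{2}
$$

The diagonal entries of $D$ are $d_n=(a-\lambda_n)-(a+\lambda_n)z$. They are nonzero polynomials because $a\neq0$, so (2) is defined in the field of formal Laurent series.

**Lemma 3.1 (Feedback).** *Let $g=1+(1+z)k_{11}$. There is a power series $s$ such that*

$$
g\,s=(1+z)k_{10},\qquad K=k_{00}-k_{01}\,s. \tag{3}
$$

*Proof.* The series $X=\sum_{t\ge 0}\overline A^{\,t}\overline Bz^t$ satisfies $K=CX$ and $X-z\overline AX=\overline B$. Multiplying the latter by $aI-A$ gives
$$a(1-z)X-(1+z)AX=2B.$$
With $s=(1+z)Q^*X$, this reads $DX=2B-Ps$. Multiply on the left by $(1+z)Q^*D^{-1}$ to get the first equation of (3), and by $CD^{-1}$ to get the second. ∎

### 3.2 The Diagonal Case: Sums of Geometric Series

If $\lambda_n\ne a$, then $d_n=(a-\lambda_n)(1-\mu_nz)$ with $\mu_n=(a+\lambda_n)/(a-\lambda_n)$. When this holds for all $n$, each $k_{ij}$ is a **diagonal kernel**, meaning a series

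$$
\sum_{n=1}^N\frac{w_n}{1-\mu_nz}=\sum_{t\ge0}v_tz^t,\qquad v_t=\sum_{n=1}^Nw_n\mu_n^t. \tag{4}
$$

**Lemma 3.2 (Diagonal kernels).** *For any $w,\mu\in\mathbb C^N$, the coefficients $v_0,\dots,v_{L-1}$ can be computed in either of the following ways.*

*(a) By one $L\times N$ Cauchy multiply, whose matrix does not depend on $w$, with $O((N+L)\log L)$ further operations and $O(N+L)$ further space.*

*(b) In $O(N\log^2N+L\log L)$ operations and $O(N+L)$ space in total. The Cauchy multiply in (a) can itself be done within these bounds.*

### 3.3 The Algorithm and Its Complexity

Algorithm 1 combines the two lemmas. It is written for the case where no $\lambda_n$ equals $a$, which is automatic if all $\operatorname{Re}\lambda_n\le0$. In the remaining case, we first multiply (3) by $z$ (Appendix B.2).

> **Algorithm 1: S4 kernel by scalar feedback**
>
> **Input:** $\Lambda,P,Q,B,C$, the length $L$, and $a=2/\Delta$.
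>
> **Output:** the kernel $\overline K$.
>
> 1. *Discretize the diagonal.* For each $n$, set
> $$\mu_n=\frac{a+\lambda_n}{a-\lambda_n},\qquad \begin{bmatrix}w^{00}_n&w^{01}_n\\ w^{10}_n&w^{11}_n\end{bmatrix}=\frac1{a-\lambda_n}\begin{bmatrix}c_n\\ q_n^*\end{bmatrix}\begin{bmatrix}2b_n&p_n\end{bmatrix}.$$
> 2. *Do four Cauchy multiplies.* For $i,j\in\{0,1\}$, use Lemma 3.2 to compute
> $$k_{ij}=\sum_n\frac{w^{ij}_n}{1-\mu_nz}\pmod{z^L}.$$
> 3. *Close the loop.* Return the coefficients of
> $$k_{00}-\frac{(1+z)\,k_{01}k_{10}}{1+(1+z)\,k_{11}}\pmod{z^L}.$$

**Theorem 1 (S4 convolution theorem).** *Let $A=\Lambda-PQ^*$, and let $\Delta$ be any step size for which (1) is defined. Computing $\overline K$ from $(\Lambda,P,Q,B,C,\Delta)$ reduces to four Cauchy multiplies of size $L\times N$ and $O((N+L)\log L)$ further operations. The whole computation takes*

$$
O(N\log^2N+L\log L)=\widetilde O(N+L)
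$$

*operations and $O(N+L)$ space.*

This is Theorem 3 of [1] with explicit logarithmic factors. The $\lambda_n$ may repeat, and $A$ need not be stable or diagonalizable.

## 4 Comparison and Examples

### 4.1 What the Proof Removes

Table 1 sets the argument beside the original one. The only tool we add to the reduction is the division of Section 2.2, which also serves in the proof of the complexity bound.

**Table 1: Ingredients of the two proofs.**

| Task | Original proof [1, Appendix C.3] | This proof |
|---|---|---|
| Truncate to length $L$ | Matrix factor $I-\overline A^{L}$ | Scalar powers $\mu_n^L$ |
| Handle the discretization and the low-rank term | Two resolvent lemmas and the Woodbury identity | One substitution (Lemma 3.1) |
| Bound time and space | Quoted theorem on fast Cauchy multiplication | Addition of fractions |
| Divide | At each of the $L$ roots of unity | By one power series |

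The first and last rows also affect what is proved. The original algorithm begins by forming $\widetilde C=C(I-\overline A^L)$. No near-linear method for that step is given in [1], which suggests learning $\widetilde C$ as a parameter instead. Its pointwise formulas also need their denominators to be nonzero at every root of unity. Neither issue arises in Theorem 1.

### 4.2 Two Checks by Hand

Take $N=1$, $a=1$, $B=C=1$ and $A=0$. Then $\overline A=1$ and $\overline B=2$, so $K=2/(1-z)$. Here $\widetilde C=0$, and the original formula breaks down at the root of unity $1$. We split $A$ in two ways.

**Regular case.** Let $\lambda_1=-1$, $P=1$ and $Q=-1$. Then $(k_{00},k_{01},k_{10},k_{11})=(1,\tfrac12,-1,-\tfrac12)$. Step 3 gives $1+\frac{1+z}{1-z}=\frac2{1-z}$.

**The case $\lambda_1=a$.** Let $\lambda_1=P=Q=1$. Then $zk_{00}=zk_{10}=-1$ and $zk_{01}=zk_{11}=-\tfrac12$. Equation (3) gives $s=\frac{2(1+z)}{1-z}$ and $zK=-1+\frac s2=\frac{2z}{1-z}$.

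## 5 Conclusion

The S4 kernel is obtained from four diagonal kernels and one division of power series. Truncating before that division gives a short proof of the convolution theorem from the FFT alone, valid for all admissible parameters.

## A Discussion

**Related Work.** The closest work is [1] itself, whose derivation is explained in [8]. The theorem, the use of generating functions, and the $2\times2$ array of diagonal responses all come from there.

The other close precedent is the algorithm of [2, Theorem 2 and Appendix E], which builds on [3]. It obtains a near-linear bound for the wider class of quasiseparable matrices by computing the transfer function and expanding it as a power series. We borrow the idea of finishing with a series division, and claim no new complexity bound. That algorithm applies a low-rank inversion formula over rational functions at every level of a block recursion, and it does not give the reduction to four Cauchy multiplies. Here there is one scalar elimination, and the only recursion adds scalar fractions.

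Diagonal kernels are the subject of [4, 5], and [5] notes that they have the same complexity as DPLR kernels. Lemma 3.1 gives a direct reduction from the DPLR case to the diagonal one. The companion and transfer function models [7, 6] retain the truncation factor of [1]. For a transfer function given by its coefficients, [6] also discusses avoiding that factor by long division.

Our tools are standard. Equation (3) is the closed-loop equation of linear control, and its solution is an instance of the Sherman–Morrison formula [12]. Rank-one updates over truncated power series are used in dynamic graph algorithms; see [13] and its references. Equation (5) below is the known link between Vandermonde, Fourier and Cauchy matrices [14, Section 2.2]. Adding fractions in pairs is a textbook method for transposed Vandermonde and Cauchy products [15].

**Implementation.** Step 2 accepts any Cauchy routine, including direct summation and multipole methods [14]. When its nodes $\omega$ are roots of unity, its Cauchy matrix is that of [1] up to the order of rows and diagonal scaling. Indeed, for $z=1/\omega\ne-1$,

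$$
\Big(a\frac{1-z}{1+z}-\lambda_n\Big)^{-1}=\frac{\omega+1}{a-\lambda_n}\cdot\frac1{\omega-\mu_n}.
$$

**Limitations.** Theorem 1 is a statement about exact arithmetic. The method of Lemma 3.2(b) forms polynomials that can have very large coefficients, so a floating-point implementation should use part (a) with a numerical Cauchy routine. Appendix C shows that the division in Step 3 is well conditioned for the standard S4 parameters. We give no full rounding analysis and make no claim about practical speed.

## B Algorithm Details

This appendix proves Lemma 3.2 and then Theorem 1.

### B.1 Computing a Diagonal Kernel

*Proof of Lemma 3.2.*

**Reduction to a Cauchy multiply.** Choose $\rho>0$ different from every $|\mu_n|$, for example $\rho=1+\sum_n|\mu_n|^2$. Let $\zeta$ be a primitive $L$-th root of unity, and put $\omega_\ell=\rho\zeta^\ell$ for $0\le\ell<L$. Summing a geometric progression for each $n$ gives

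$$
\sum_{t=0}^{L-1}v_t\,\omega_\ell^{\,L-1-t}=\sum_{n=1}^N\frac{w_n(\rho^L-\mu_n^L)}{\omega_\ell-\mu_n}. \tag{5}
$$

The right side is one Cauchy multiply. Its input vector takes $O(N\log L)$ operations by repeated squaring. The left side is the DFT of $(\rho^tv_{L-1-t})_{0\le t<L}$, so an inverse DFT and a rescaling recover $v_0,\dots,v_{L-1}$. These steps use $O(N+L)$ space, which proves (a).

**Time and space.** Add the $N$ fractions in (4) in pairs, then add the results in pairs, and so on, using

$$
\frac{f_1}{h_1}+\frac{f_2}{h_2}=\frac{f_1h_2+f_2h_1}{h_1h_2}.
$$

A sum of $m$ original fractions has numerator and denominator of degree at most $m$, and its denominator has constant term 1. In each round, the values of $m$ add up to $N$. Thus each of the $\lceil\log_2N\rceil$ rounds takes $O(N\log N)$ operations and $O(N)$ space, which is reused in the next round. One division modulo $z^L$ then gives $v_0,\dots,v_{L-1}$, in $O(L\log L)$ operations and $O(L)$ space.

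Finally, reading (5) from left to right performs the Cauchy multiply with one more rescaling and DFT. This proves (b). ∎

### B.2 Closing the Loop

*Proof of Theorem 1.*

**Case 1: no $\lambda_n$ equals $a$.** Lemma 3.2 gives the four series $k_{ij}$ modulo $z^L$. The constant term $g(0)=1+Q^*(aI-\Lambda)^{-1}P$ satisfies

$$
(aI-A)(aI-\Lambda)^{-1}P=P\,g(0). \tag{6}
$$

If $P\ne0$, the left side is nonzero, and if $P=0$, then $g=1$. Either way $g(0)\ne0$. So (3) gives $s$, and then $K$, modulo $z^L$ with one division and one product.

**Case 2: $\lambda_m=a$ for some $m$.** Row $m$ of $aI-A$ is $p_mQ^*$, and column $m$ is $q_m^*P$. Invertibility forces $p_mq_m^*\ne0$. It also makes $m$ unique, since two such rows would be proportional.

Since $d_m=-2az$, the $m$-th term of each $k_{ij}$ is an explicit multiple of $1/z$. The other terms form a diagonal kernel (take $w_m=\mu_m=0$), which Lemma 3.2 gives modulo $z^L$. Hence we know the power series $zk_{ij}$ modulo $z^{L+1}$. Multiplying (3) by $z$ gives

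$$
(zg)\,s=(1+z)(zk_{10}),\qquad zK=zk_{00}-(zk_{01})\,s.
$$

The series $zg=z+(1+z)(zk_{11})$ has constant term $-p_mq_m^*/(2a)\ne0$. One division and one product therefore give $zK$ modulo $z^{L+1}$, and with it $\overline K$.

**Total cost.** Both cases use Lemma 3.2 four times, with $O(N+L\log L)$ further operations and $O(N+L)$ space. Part (a) gives the reduction to four Cauchy multiplies. Part (b) gives the total time and space, since $N\log L\le N\log N+L\log L$. ∎

**Remark B.1 (Higher rank).** Lemma 3.1 holds with the same proof for $P,Q\in\mathbb C^{N\times r}$, where $s$ is now an $r$-vector and $g=I+(1+z)k_{11}$. In Case 1, $g(0)$ is invertible: if $g(0)y=0$, then (6) gives $Py=0$, and so $y=g(0)y=0$. Newton's iteration applies to matrix series as written, so $(r+1)^2$ Cauchy multiplies suffice.

In general, at most $r$ of the $\lambda_n$ equal $a$, because the corresponding rows of $aI-A$ lie in the row space of $Q^*$. Moving those diagonal entries into the low-rank term returns us to Case 1 with rank at most $2r$. The time and space bounds therefore hold for every fixed rank.

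## C Conditioning of the Feedback Loop

This appendix is not needed for Theorem 1. The series division in [2] inverts a characteristic polynomial, and [1, Appendix B.2] shows that this creates exponentially large coefficients. Our divisor $g$ has no such problem when $Q=P$ and all $\operatorname{Re}\lambda_n<0$. These conditions cover the HiPPO-LegS initialization [1, 5] and the stable parameterization of [16].

**Proposition 2.** *Suppose that $Q=P$ and all $\operatorname{Re}\lambda_n<0$, and let $R$ bound the Euclidean norms of $B$, $C$ and $P$. Then:*

*(a) One may take $\rho=1$ in (5), and every coefficient of every $k_{ij}$ has modulus at most $\Delta R^2$.*

*(b) Division by $g$ modulo $z^L$ does not increase the Euclidean norm of a coefficient vector.*

*Proof.* We have $|\mu_n|<1$ and $|a-\lambda_n|>a$. Cauchy–Schwarz gives $\sum_n|w_n^{ij}|\le2R^2/a=\Delta R^2$, which proves (a).

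For $|z|\le1$, no $d_n(z)$ vanishes, and

$$
\operatorname{Re}g(z)=1+\sum_{n=1}^N|p_n|^2\,\frac{a(1-|z|^2)-|1+z|^2\operatorname{Re}\lambda_n}{|d_n(z)|^2}\ \ge\ 1.
$$

Thus $1/g$ is analytic near the closed unit disk and has modulus at most 1 on it. By Parseval's identity, multiplying a polynomial by $1/g$ does not increase the Euclidean norm of its coefficients. Neither does truncation, which proves (b). ∎
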